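# ON A MARTINGALE-FREE PROOF OF WATANABE'S CONVERGENCE THEOREMS FOR PATTERN CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

In classification with two categories, the Bayes rule is determined by the sign of one function $D$. When $D$ is unknown, it can be estimated from independent, identically distributed, correctly labelled patterns by a recursion

$$D_n=(1-a_n)D_{n-1}+a_nY_n,\qquad a_n>0,\quad a_n\to0,\quad \sum a_n=\infty .$$

Here $Y_n$ is either an orthogonal series or a smoothing kernel, built from the $n$-th observation. M. Watanabe [13] proved that the integrated squared distance between $D_n$ and $\mathrm EY_n$ tends to zero

- in the mean, if $a_nw_n\to0$;
- with probability one, if $\sum a_n^2w_n<\infty$.

In his series case, $w_n$ measures the number of terms, the densities are square integrable, and the basis functions have uniformly bounded second moments. In his kernel case, $w_n=h_n^{-N}$ for bandwidth $h_n$ in dimension $N$, and the densities are Lipschitz. Asymptotic optimality of the resulting classifiers follows when $w_n\to\infty$. We give one short, elementary proof of both cases at full strength.

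Watanabe's work continued that of J. Van Ryzin [12] and of C. T. Wolverton and T. J. Wagner [14]. In each case he expands the squared error into six terms and applies a lemma of Braverman and Rozonoer [2], which rests on martingale convergence. Barty, Roy and Strugarek [1] later derived the convergence of the Wolverton–Wagner estimate from general theorems on stochastic algorithms in Hilbert space. Norkin and Kirilyuk [10] treat pointwise convergence by martingales.

The shortest route known to us is to subtract the mean of $D_n$ and then quote either the Robbins–Siegmund theorem [11], or the convergence of $L^2$-bounded martingales together with Kronecker's lemma. The latter is carried out in finite dimensions in [8]. Either way, the main difficulty, which is to pass from moments to sample paths, is left to a quoted theorem.

We show that the problem needs no such theorem. If $f$ is the density of the patterns, both algorithms satisfy

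$$\mathrm E|\langle g,Y_n\rangle|\le\|f\|\,\|g\|\qquad\text{for all } g\in L^2,$$

although $\|Y_n\|$ may tend to infinity. It follows that the cross terms in the squared centred error are *absolutely* summable over the steps at which that error exceeds $\varepsilon$. No cancellation along sample paths is then required, and the one-step inequality (2.8) finishes the proof. We use no martingale, stopping time, Kolmogorov or Doob inequality, or summation by parts.

Several ingredients are old. Subtracting the mean is standard, and so is the averaging argument which follows it (cf. [8, Lemma 10(i)]). Recursions containing a maximum are taken from Dvoretzky [6] and Derman and Sacks [5]. For bounded summands, Davenport, Erdős and LeVeque [4] and Lyons [9] deduce strong laws from a weighted sum of variances such as (2.6). For real random variables, Etemadi [7] and Csörgő, Tandori and Totik [3] avoid Kolmogorov's inequality with the help of first absolute moments. The step which we have not found in earlier work is (2.7)–(2.8), where the first moment need only be bounded in each direction.

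Section 2 contains the whole probabilistic argument. Sections 3 and 4 check its hypotheses for series and for kernels, and also recover the rate theorems of [13]. In the kernel case, square integrability of the densities suffices for both modes of convergence.

## § 2. The formulation of the problem and Preliminaries.

Let $\hat X$ be a measurable subset of $R^N$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\hat X)$. The categories $A,B$ have prior probabilities $q_A,q_B$ and densities $f_A,f_B$. **We assume throughout that $f_A,f_B\in L^2$.** Put

$$f=q_Af_A+q_Bf_B,\qquad D=q_Af_A-q_Bf_B .$$

The training pairs $(x^n,\theta^n)$, each a pattern with its category, are drawn independently from this model. Let $\rho^n=1$ if $\theta^n=A$, and $\rho^n=-1$ otherwise. For $g\in L^2$ we then have

$$\mathrm E|g(x^n)|=\int|g|f\le\|f\|\,\|g\|,\qquad \mathrm E[\rho^ng(x^n)]=\langle g,D\rangle. \tag{2.1}$$

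A function $g$ defines the rule which chooses $A$ exactly where $g\ge0$. Its probability of error is denoted by $P_g(e)$.

DEFINITION (following [13]). A sequence of estimates $\{D_n\}$ is AO(I) if $P_{D_n}(e)\to P_D(e)$ with probability one, and AO(II) if this convergence holds in the mean. For positive numbers $\alpha_n\to0$, it is AO($\{\alpha_n\}$) if $\mathrm E|P_{D_n}(e)-P_D(e)|=O(\alpha_n)$.

The first lemma is the familiar reduction to $L^2$ errors (cf. [13], [14]).

LEMMA 2.1. *If $\|D_n-D\|^2\to0$ with probability one (in the mean), then $\{D_n\}$ is* AO(I) (AO(II)). *If $D$ has bounded support and $\mathrm E\|D_n-D\|^2=O(b_n)$ with $0<b_n\to0$, then $\{D_n\}$ is* AO($\{b_n^{1/2}\}$).

PROOF. We have $P_g(e)=q_A-\int_{\{g\ge0\}}D$. Hence $P_g(e)-P_D(e)$ is the integral of $|D|$ over the set where the two rules disagree, and on this set $|D|\le|g-D|$. For every $G\subseteq\hat X$ of finite measure $|G|$, therefore,

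$$0\le P_g(e)-P_D(e)\le|G|^{1/2}\|g-D\|+\int_{\hat X\setminus G}|D| .$$

A suitable $G$ makes the last term arbitrarily small, and zero if $D$ has bounded support. Now take $g=D_n$. ∎

Fix positive numbers $a_n$ with $a_n\to0$ and $\sum a_n=\infty$, and choose $n_0\ge1$ so that $a_n\le1$ for $n>n_0$. Let $Y_1,Y_2,\dots$ be independent random elements of $L^2$ with $v_n=\mathrm E\|Y_n\|^2<\infty$. Define

$$D_0=0,\qquad D_n=(1-a_n)D_{n-1}+a_nY_n,\qquad D_n^*=\mathrm EY_n. \tag{2.2}$$

LEMMA 2.2. *Suppose that there are a function $D^*\in L^2$ and a constant $L$ such that*

(A) $\|D_n^*-D^*\|\to0$;

(B) $\mathrm E|\langle g,Y_n\rangle|\le L\|g\|$ *for all $g\in L^2$ and all $n$.*

*Then the following statements hold.*

(1) *If $a_nv_n\to0$, then $\mathrm E\|D_n-D^*\|^2\to0$.*

(2) *If $\sum a_n^2v_n<\infty$, then $\|D_n-D^*\|^2\to0$ with probability one.*

*By* (A), *both conclusions also hold with $D_n^*$ in place of $D^*$.*

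PROOF. Put $Z_n=D_n-\mathrm ED_n$ and $\xi_n=Y_n-D_n^*$, so that

$$Z_n=(1-a_n)Z_{n-1}+a_n\xi_n. \tag{2.3}$$

Here $\xi_n$ has mean zero and is independent of $Z_{n-1}$, and $\mathrm E\|\xi_n\|^2\le v_n$. Let $B_n=\|\mathrm ED_n-D^*\|^2$ and $V_n=\mathrm E\|Z_n\|^2$. Then $\mathrm E\|D_n-D^*\|^2=B_n+V_n$. For $n>n_0$, the convexity of $\|\cdot\|^2$ and the relation $\mathrm E\langle Z_{n-1},\xi_n\rangle=0$ give, respectively,

$$B_n\le(1-a_n)B_{n-1}+a_n\|D_n^*-D^*\|^2, \tag{2.4}$$

$$V_n\le(1-a_n)V_{n-1}+a_n^2v_n. \tag{2.5}$$

Given $\varepsilon>0$, choose $m\ge n_0$ so that $\|D_n^*-D^*\|^2\le\varepsilon$ for $n>m$. For such $n$, (2.4) yields $B_n-\varepsilon\le(1-a_n)(B_{n-1}-\varepsilon)$, whence

$$B_n\le\varepsilon+B_m\exp(-a_{m+1}-\cdots-a_n).$$

Thus $B_n\to0$. If $a_nv_n\to0$, the same argument applied to (2.5) gives $V_n\to0$. This proves (1).

For (2), it remains to show that $\|Z_n\|\to0$ with probability one. Summing (2.5), we get

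$$\sum_{n>n_0}a_nV_{n-1}\le V_{n_0}+\sum_{n>n_0}a_n^2v_n<\infty. \tag{2.6}$$

In particular $\liminf V_m=0$, because $\sum a_n=\infty$. Fix $\varepsilon>0$ and put

$$r_n=\frac{2a_n}{\varepsilon}\,\|Z_{n-1}\|\,|\langle Z_{n-1},\xi_n\rangle|+2a_n^2\|\xi_n\|^2 .$$

Condition (B) implies $\mathrm E|\langle g,\xi_n\rangle|\le2L\|g\|$. By independence we may integrate over $\xi_n$ first, keeping $g=Z_{n-1}$ fixed. This gives

$$\mathrm Er_n\le\frac{4L}{\varepsilon}\,a_nV_{n-1}+2a_n^2v_n, \tag{2.7}$$

so $\sum\mathrm Er_n<\infty$ by (2.6). Moreover, on every sample path,

$$\|Z_n\|^2\le\max\{2\varepsilon^2,\|Z_{n-1}\|^2\}+r_n\qquad(n>n_0). \tag{2.8}$$

Indeed, if $\|Z_{n-1}\|\le\varepsilon$, apply $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$ to (2.3). If $\|Z_{n-1}\|>\varepsilon$, expand the squared norm of (2.3); the cross term is then at most the first term of $r_n$.

By induction from (2.8), $\|Z_n\|^2\le2\varepsilon^2+\|Z_m\|^2+r_{m+1}+\cdots+r_n$ for $n>m\ge n_0$. Hence

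$$\mathrm E\Big[\limsup_{n\to\infty}\|Z_n\|^2\Big]\le2\varepsilon^2+V_m+\sum_{k>m}\mathrm Er_k .$$

Let $m\to\infty$ along a sequence on which $V_m\to0$, and then let $\varepsilon\to0$. The left side is therefore zero, which proves (2). ∎

REMARK. Independence was used only in (2.5) and (2.7). The proof is unchanged if the $Y_n$ are merely pairwise independent, provided that (B) holds almost surely for the conditional law of $Y_n$ given $Y_1,\dots,Y_{n-1}$. The $\xi_n$ need not then be martingale differences.

The next lemma is needed only for the rates.

LEMMA 2.3. *Let $D_n$ be given by* (2.2). *Suppose that $b_n>0$, and that there are constants $c,\alpha>0$ such that $\|D_n^*-D\|^2+a_nv_n\le cb_n$ for all $n$ and*

$$(1-a_n)b_{n-1}\le(1-\alpha a_n)b_n\qquad\text{for all large } n. \tag{2.9}$$

*Then there is a constant $C$ such that $\mathrm E\|D_n-D\|^2\le Cb_n$ for all $n\ge1$.*

PROOF. The derivation of (2.4) and (2.5) used neither (A) nor (B), so both hold with $D^*=D$. Take $m\ge n_0$ such that (2.9) holds for $n>m$, and take $C\ge c/\alpha$ such that the assertion holds for $n\le m$. For $n>m$, adding the two inequalities gives, by induction,

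$$\mathrm E\|D_n-D\|^2\le(1-a_n)Cb_{n-1}+ca_nb_n\le Cb_n-(C\alpha-c)a_nb_n\le Cb_n .\qquad∎$$

## § 3. $L^2$-case.

Let $\{\varphi_i\}$ be an orthonormal basis of $L^2$, and put $C_i=\langle D,\varphi_i\rangle$. Let $\Gamma$ be a non-negative, non-decreasing function on $[0,\infty)$, and let $p_n$ be the integral part of $\Gamma(n)$.

LEARNING ALGORITHM. The estimates $D_n$ are given by (2.2) with

$$Y_n=\rho^n\sum_{i\le p_n}\varphi_i(x^n)\,\varphi_i .$$

The following theorem comprises Theorem 3.1 and Corollary 3.1.1 of [13].

THEOREM 3.1. *Suppose that there is a constant $M$ with $\int\varphi_i^2f\le M$ for all $i$.*

(1) *If $a_n\Gamma(n)\to0$, then $\mathrm E\|D_n-D_n^*\|^2\to0$.*

(2) *If $\sum a_n^2\Gamma(n)<\infty$, then $\|D_n-D_n^*\|^2\to0$ with probability one.*

*If also $\Gamma(n)\to\infty$, then $D_n^*$ may be replaced by $D$ in both statements.*

PROOF. Orthonormality gives

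$$v_n=\sum_{i\le p_n}\int\varphi_i^2f\le M\,\Gamma(n). \tag{3.1}$$

By (2.1), $D_n^*=\sum_{i\le p_n}C_i\varphi_i$. Since $p_n$ is non-decreasing and $\sum C_i^2<\infty$, condition (A) holds, with $D^*=D$ if $\Gamma(n)\to\infty$. By (2.1) and Bessel's inequality,

$$\mathrm E|\langle g,Y_n\rangle|=\mathrm E\Big|\sum_{i\le p_n}\langle g,\varphi_i\rangle\varphi_i(x^n)\Big|\le\|f\|\,\|g\| .$$

This is (B), so Lemma 2.2 applies. ∎

COROLLARY 3.1.1. *Under the assumption of Theorem* 3.1, *let $\Gamma(n)\to\infty$. Then $\{D_n\}$ is* AO(II) *in case* (1) *and* AO(I) *in case* (2).

PROOF. Apply Lemma 2.1. ∎

We next recover the rate given in Theorem 3.2 of [13].

THEOREM 3.2. *Let $\int\varphi_i^2f\le M$ for all $i$. Let $\sum_{i\ge m}C_i^2\le M'\gamma(m)$ for all $m\ge1$, where $M'>0$ is a constant and $\gamma$ is positive and non-increasing on $[0,\infty)$. If*

$$b_n=\max\{a_n\Gamma(n),\ a_n,\ \gamma(p_n)\}$$

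*satisfies* (2.9) *for some $\alpha>0$, then $\mathrm E\|D_n-D\|^2=O(b_n)$. If moreover $b_n\to0$ and $f_A,f_B$ have bounded supports, then $\{D_n\}$ is* AO($\{b_n^{1/2}\}$).

PROOF. We have $\|D_n^*-D\|^2=\sum_{i>p_n}C_i^2\le M'b_n$, and $a_nv_n\le Mb_n$ by (3.1). Apply Lemmas 2.3 and 2.1. ∎

## § 4. Kernel case.

Now let $\hat X=R^N$. Let $K$ be a bounded probability density on $R^N$, and let $h_n>0$.

LEARNING ALGORITHM. The estimates $D_n$ are given by (2.2) with

$$Y_n(x)=\rho^nh_n^{-N}K\big((x-x^n)/h_n\big).$$

THEOREM 4.1. *Let $f_A,f_B\in L^2$, and let $h_n$ converge to a finite limit $h\ge0$.*

(1) *If $a_nh_n^{-N}\to0$, then $\mathrm E\|D_n-D_n^*\|^2\to0$.*

(2) *If $\sum a_n^2h_n^{-N}<\infty$, then $\|D_n-D_n^*\|^2\to0$ with probability one.*

*If $h=0$, then $D_n^*$ may be replaced by $D$ in both statements.*

PROOF. A change of variables gives $v_n=\|K\|^2h_n^{-N}<\infty$. Together with (2.1), it also gives (B):

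$$\mathrm E|\langle g,Y_n\rangle|\le\int K(z)\,\mathrm E|g(x^n+h_nz)|\,dz\le\|f\|\,\|g\| .$$

By (2.1) again, $D_n^*(x)=\int K(z)D(x-h_nz)\,dz$. Define $D^*$ by the same formula with $h$ in place of $h_n$, so that $D^*=D$ if $h=0$. Put $\omega(u)=\|D(\cdot-u)-D\|^2$. The Cauchy–Schwarz inequality and Fubini's theorem yield

$$\|D_n^*-D^*\|^2\le\int K(z)\,\omega\big((h_n-h)z\big)\,dz. \tag{4.1}$$

We have $\omega\le4\|D\|^2$, and $\omega(u)\to0$ as $u\to0$ by the continuity of translation in $L^2$. Dominated convergence gives (A), so Lemma 2.2 applies. ∎

COROLLARY 4.1.1. *Let $f_A,f_B\in L^2$ and $h_n\to0$. Then $\{D_n\}$ is* AO(II) *in case* (1) *of Theorem* 4.1 *and* AO(I) *in case* (2).

PROOF. Apply Lemma 2.1. ∎

REMARK. These results contain Theorems 4.1 and 4.2 of [13] and their corollaries. The bandwidths there are non-increasing, hence convergent. The densities there are Lipschitz or uniformly continuous. For such a density $f_A$ there is a $\delta>0$ such that, for every $x$, we have $f_A\ge f_A(x)-1$ on the ball of radius $\delta$ about $x$. Since $\int f_A=1$, the density is bounded, and so belongs to $L^2$. In particular, for uniformly continuous densities and $h_n\to0$, we obtain AO(I) when $\sum a_n^2h_n^{-N}<\infty$. For that class of densities, [13] proves only AO(II).

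Finally we recover the rate given in Theorem 4.3 of [13].

THEOREM 4.2. *Let $f_A,f_B$ be Lipschitz with a common constant $\Lambda$, and let $K^*=\int|z|K(z)\,dz<\infty$. If*

$$b_n=\max\{a_nh_n^{-N},\ h_n\}$$

*satisfies* (2.9) *for some $\alpha>0$, then $\mathrm E\|D_n-D\|^2=O(b_n)$. If moreover $b_n\to0$ and $f_A,f_B$ have bounded supports, then $\{D_n\}$ is* AO($\{b_n^{1/2}\}$).

PROOF. The function $D$ is Lipschitz with constant $\Lambda$, and $\int|D|\le1$. Hence

$$\omega(u)\le\Lambda|u|\int|D(x-u)-D(x)|\,dx\le2\Lambda|u| .$$

Inequality (4.1) holds for every $h\ge0$, whether or not $h_n\to h$. Taking $h=0$, we obtain $\|D_n^*-D\|^2\le2\Lambda K^*b_n$. Also $a_nv_n\le\|K\|^2b_n$. Apply Lemmas 2.3 and 2.1. ∎
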